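# Highest Risk First Is Optimal for Sequentially Allocating Imperfect Biopsies in Active Surveillance with Log-Concave Biomarkers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how a clinic should share limited biopsy capacity among patients on active surveillance. The problem is a restless bandit with hidden states, false-negative tests, and biomarker signals from every patient. Patients are independent two-state processes with arbitrary initial risks and common progression and test parameters, and they leave only upon detection. Suppose that biopsies are assigned one at a time and that the log-likelihood ratio of the biomarker has a log-concave density, as in the equal-variance normal model. We prove that always biopsying the patient with the highest posterior risk minimizes the expected total delay in detection and stochastically maximizes the entire path of detections. This holds for every cohort size, horizon, progression rate, and false-negative rate. Three-patient examples show that neither condition can be dropped. If biopsies are perfect, the rule minimizes delay without either condition. We also show that, for general biomarkers and repeatable biopsies, every sequence of risk cutoffs minimizes delay given its expected use of capacity.

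*Keywords:* OR in medicine, Partially observable Markov decision process, Restless bandit, Stochastic ordering, Prostate cancer

## 1. Introduction

Many men with low-risk prostate cancer are managed by active surveillance (AS), in which treatment is postponed until a biopsy shows high-risk disease. Biopsies are invasive and can miss the tumor. Biomarkers such as prostate-specific antigen (PSA) are easy to measure but carry much less information.

Li, Denton and Morgan (2023) described this process by a two-state partially observable Markov decision process (POMDP). Their model turns a patient's test history into a probability of high-risk cancer and uses it to time his biopsies. It treats each patient in isolation. A clinic with limited biopsy slots must also decide *which* patient receives the next one.

The natural answer is the patient with the highest current risk. We call this rule *highest risk first* (HRF). It maximizes the chance that the next biopsy finds a cancer, but it ignores the future. A negative biopsy does not clear the patient, a positive biopsy frees later capacity, other patients progress while they wait, and new biomarker results reorder the queue. Dynamic programming must track one continuous belief per patient, which is impractical even for a small clinic.

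We prove that HRF is exactly optimal, for patients with common progression and test parameters, under two conditions:

1. Each biopsy result is known before the next patient is chosen.
2. The log-likelihood ratio of the biomarker has a log-concave density.

Under these conditions, no policy has a higher probability of finding any given number of cancers by any given date. Thus there is no trade-off between early and late detections, and no benefit from looking ahead.

Section 2 reviews related work, and Section 3 formulates the cohort model. Section 4 develops the method of proof, and Section 5 gives the optimality theorems. Section 6 shows what fails without the two conditions, and Section 7 concludes.

## 2. Literature Review

### 2.1. Applications

POMDPs have been used to individualize mammography (Ayer et al., 2012), prostate biopsy referral (Zhang et al., 2012), and AS (Li et al., 2023). We take the patient dynamics and the delay criterion from the last of these. Cevik et al. (2018) added resource constraints to mammography screening. The closest application is that of Lee et al. (2019), who modeled liver cancer screening with shared capacity as a restless bandit and derived an optimal policy for their model. There, information about a patient is gathered when he is screened.

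### 2.2. Methodology Literature

Restless bandits (Whittle, 1988) are intractable in general (Papadimitriou & Tsitsiklis, 1999). Much of the literature therefore studies single-arm relaxations and index heuristics. Niño-Mora (2023) gives a survey, and Niño-Mora & Pellitero García (2026) give a recent medical example.

Exact optimality of a greedy rule is known in special cases. Greedy search for one stationary object maximizes the probability of finding it within any number of looks (Chew, 1967; Kadane, 1968). Weber (1982) established hazard-rate rules for scheduling on parallel machines. Ahmad et al. (2009) proved that myopic sensing is optimal for identical, positively correlated two-state channels that are observed without error. With sensing errors, Liu et al. (2010) treated two channels under a bound on the error rate, and Wang et al. (2013) gave sufficient parameter conditions for more channels. Table 1 compares the closest models with ours.

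| References | Topic | Difference from this article |
|---|---|---|
| Chew (1967); Kadane (1968) | Search with overlooking | One object; no progression or side signals |
| Ahmad et al. (2009) | Channel sensing | No test errors, exits, or signals from unselected arms |
| Liu et al. (2010); Wang et al. (2013) | Sensing with errors | Restricted parameters; no exits or signals from unselected arms |
| Li et al. (2023) | Active surveillance | One patient; biopsies are priced rather than rationed |

*Table 1: Closest earlier models.*

Our proof propagates a family of inequalities through event operators, a technique surveyed by Koole (2006). The biomarker step uses the classical link between log-concavity and total positivity (Karlin, 1968; Hollander et al., 1977).

### 2.3. Contributions to the Literature

To our knowledge, Theorems 1 and 2 are the first exact optimality results for risk-ranked testing that combine an arbitrary number of patients, disease progression, an arbitrary false-negative rate, and signals from untested patients.

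The main difficulty is that biopsy and progression do not commute, so exchanging two biopsies changes the later beliefs. We resolve this with a cross-patient inequality, property (K2) below, which is proved jointly with the optimality of HRF.

Theorems 3 and 4 cover general biomarkers when biopsies are perfect or when capacity is constrained only in expectation. Propositions 1 and 2 give the counterexamples.

## 3. POMDP Model Formulation

**Assumption 1.** *Patients evolve independently. Each is in a low-risk (LR) or high-risk (HR) state. In epoch $t$, an LR patient becomes HR with a common probability $p_t\in[0,1)$. The HR state is absorbing.*

**Assumption 2.** *Test results are conditionally independent given the states. A biopsy is always negative in state LR, and is negative with probability $\gamma\in[0,1)$ in state HR. A patient leaves AS after a positive biopsy and for no other reason.*

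**Assumption 3.** *The biomarker in epoch $t$ has common distributions $q_t^{LR}$ and $q_t^{HR}$, and $q_t^{HR}$ is absolutely continuous with respect to $q_t^{LR}$.*

These assumptions hold throughout.

*Decision Epochs.* Each epoch $t=1,\dots,T$ has five steps.

1. A prescribed set of new patients is admitted, with prescribed HR probabilities in $[0,1)$.
2. The clinic selects at most $m_t$ distinct patients and observes their biopsies.
3. A cost is incurred.
4. The biomarker is observed for every remaining patient.
5. Progression takes place.

We allow $m_t=0$, $p_t=0$, and uninformative biomarkers. Biopsies are called *sequential* if $m_t\le1$ for all $t$. Since epochs may be arbitrarily short, this permits any number of biopsies between two biomarker rounds.

*Observations.* Let $L_t$ be the likelihood ratio $dq_t^{HR}/dq_t^{LR}$ of a result drawn from $q_t^{LR}$, so that $\mathbb E L_t=1$. The biomarkers are called *log-concave* if, for each $t$, either $L_t\equiv1$ or $\log L_t$ has a log-concave probability density on $\mathbb R$.

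This holds whenever the marker has a log-concave density in state LR and the log-odds of HR are linear in the marker, as in logistic regression. Examples include normal markers with a common variance, log-normal markers with a common log-scale variance, and multivariate normal panels with a common covariance matrix.

*Cost Function.* Let $\ell_t$ and $h_t$ be the numbers of LR and HR patients still on AS at step 3. The objective is to minimize

$$\mathbb E\sum_{t=1}^T c_t(\ell_t,h_t),\qquad\text{where each }c_t(\ell,h)\text{ is nondecreasing in }h. \tag{1}$$

The choice $c_t=h$ gives the expected total delay in detection.

*Belief State.* The likelihood of a history factors over patients, so their states remain independent under the posterior. We describe a patient with HR probability $b_i$ by his odds $r_i=b_i/(1-b_i)$. A negative biopsy multiplies the odds by $\gamma$, and a biomarker result multiplies them by its likelihood ratio. Progression with probability $p$ maps odds $x$ to

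$$\varphi(x)=\frac{x+p}{1-p}.$$

*Policy.* A policy may use the whole observed history, randomize, and leave slots unused. HRF biopsies the $m_t$ patients with the largest odds, or all patients if fewer remain. Ties are broken arbitrarily.

## 4. Solution Method

### 4.1. Scaled Optimality Equations

We multiply every expected cost at $r=(r_1,\dots,r_n)$ by $\prod_i(1+r_i)$. The resulting functions $F$ are defined on nonnegative vectors of every length $n\ge0$. Write $r_{-i}$ for $r$ with patient $i$ removed. The events act on scaled functions as follows:

$$
\begin{aligned}
\text{biopsy of }i:\quad &(B_iF)(r)=F(\gamma r_i,r_{-i})+(1-\gamma)r_iF(r_{-i}),\\
\text{biomarker}:\quad &(OF)(r)=\mathbb E\,F(r_1L^{(1)},\dots,r_nL^{(n)}),\\
\text{progression}:\quad &(PF)(r)=(1-p)^nF(\varphi(r_1),\dots,\varphi(r_n)),\\
\text{admission at odds }\rho:\quad &(A_\rho F)(r)=F(r,\rho)/(1+\rho).
\end{aligned}
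$$

Here the $L^{(i)}$ are independent copies of the likelihood ratio. To check these formulas, note that a biopsy is positive with probability $(1-\gamma)r_i/(1+r_i)$, that a biomarker result has density $(1+r_iL)/(1+r_i)$ with respect to $q^{LR}$, and that $1+\varphi(x)=(1+x)/(1-p)$.

Patients keep their labels when others leave. The operators $B_i$ preserve inequalities, and they commute for distinct patients. We write $B_I=\prod_{i\in I}B_i$. The scaled immediate cost is

$$C_t(r)=\sum_{I\subseteq\{1,\dots,n\}}c_t(n-|I|,|I|)\prod_{i\in I}r_i .$$

Let $\mathcal A_t$ be the composition of the admission operators of epoch $t$. The belief-state optimality equations are $V_{T+1}=0$ and

$$W_t=C_t+O_tP_tV_{t+1},\qquad V_t=\mathcal A_t\Big(\min_{|I|\le m_t}B_IW_t\Big). \tag{2}$$

### 4.2. An Invariant Class of Value Functions

Consider a patient with odds $x$, and let $y$ list the odds of the others. Define

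$$G_F(x\mid y)=F(x,y)-xF(y),\qquad \Delta_F(x\mid y)=G_F(x\mid y)-G_F(\gamma x\mid y).$$

Then $F(r)-B_iF(r)=\Delta_F(r_i\mid r_{-i})$, so $\Delta_F$ is the scaled gain from a biopsy. More generally, an increment of $G_F$ in $x$ is the gain from a test of arbitrary sensitivity.

Call $F$ *regular* if it is symmetric and continuous, and $|F(r)|/\prod_i(1+r_i)$ is bounded for each length $n$. The four operators preserve regularity when they are used as in (2); for $O$ this follows from dominated convergence. Let $\mathcal K$ be the set of regular functions with the following properties.

- **(K1)** $G_F(x\mid y)$ is nondecreasing and concave in $x$.
- **(K2)** For $x\le x'$, the increment $G_F(x'\mid y)-G_F(x\mid y)$ is nondecreasing in each coordinate of $y$.
- **(K3)** $\Delta_F(x\mid y)$ is nondecreasing in $x$.
- **(K4)** $B_iF(r)\le B_jF(r)$ whenever $r_i\ge r_j$. Equivalently, $\Delta_F(x\mid u,z)\ge\Delta_F(u\mid x,z)$ for all $x\ge u$ and all vectors $z$.

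Property (K4) is the one we want, and the other three allow it to be propagated. The set $\mathcal K$ is closed under addition. In the proofs, $G$ and $\Delta$ without a subscript refer to $F$.

**Lemma 1.** *Each $C_t$ belongs to $\mathcal K$. If $F\in\mathcal K$, then $A_\rho F\in\mathcal K$.*

*Proof.* For $y$ of length $n$, the function $G_{C_t}(x\mid y)$ is affine in $x$ with slope

$$\kappa(y)=\sum_{I}\big[c_t(n-|I|,|I|+1)-c_t(n-|I|,|I|)\big]\prod_{i\in I}y_i .$$

All coefficients are nonnegative, which gives (K1)–(K3). Write $\kappa(u,z)=\kappa_0+u\kappa_1$ with $\kappa_0\ge0$. Then

$$\Delta_{C_t}(x\mid u,z)-\Delta_{C_t}(u\mid x,z)=(1-\gamma)(x-u)\kappa_0,$$

which gives (K4). The second claim follows from $G_{A_\rho F}(x\mid y)=G(x\mid y,\rho)/(1+\rho)$. □

Define the slot operator by $SF=\min_{|I|\le1}B_IF$.

**Lemma 2.** *If $F\in\mathcal K$, then the minimum in $SF$ is attained by biopsying any patient with the largest odds, and $SF\in\mathcal K$.*

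*Proof.* By (K1), $\Delta\ge0$. Together with (K4), this proves the first claim. Put $V=SF$ and

$$M(y)=F(y)-V(y)=\max_k\Delta(y_k\mid y_{-k}),$$

with $M=0$ for the empty vector. By (K2) and (K3), $M$ is nondecreasing in every coordinate.

Biopsying the patient with odds $x$ gives

$$G_V(x\mid y)\le G(\gamma x\mid y)+xM(y),\quad\text{with equality if }x\ge\max y. \tag{3}$$

If $y=(\rho,z)$ with $\rho=\max y\ge x$, then the patient with odds $\rho$ is an optimal choice at both $(x,y)$ and $y$. Hence

$$G_V(x\mid\rho,z)=G(x\mid\gamma\rho,z)+(1-\gamma)\rho\,G(x\mid z). \tag{4}$$

*Property (K1).* The function $V(x,y)$ is a minimum of functions concave in $x$, so $G_V$ is concave in $x$. It is nondecreasing by (4) and the equality case of (3).

*Property (K2).* Fix $z$, and let $\rho=\max z$, with $\rho=0$ if $z$ is empty. Put $\Gamma(x,u)=G_V(x\mid u,z)$. We must show that

$$\Gamma(x,u)+\Gamma(x',u')\ge\Gamma(x',u)+\Gamma(x,u') \tag{5}$$

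for each rectangle $[x,x']\times[u,u']$. This inequality is additive under subdivision. Cut both axes at $x,x',u,u'$ and $\rho$. Every resulting cell is of one of three types.

(i) *The first patient has the largest odds at both the lower-left and upper-right corners.* This includes the diagonal squares in $[\rho,\infty)^2$. The function $G(\gamma x\mid u,z)+xM(u,z)$ satisfies (5), by (K2) and the monotonicity of $M$. By (3), it equals $\Gamma$ at those two corners and is at least $\Gamma$ at the other two. Hence $\Gamma$ satisfies (5).

(ii) *The second patient has the largest odds throughout the cell.* By (4),

$$\Gamma(x,u)=G(x\mid\gamma u,z)+(1-\gamma)u\,G(x\mid z).$$

This satisfies (5) by (K2) and (K1).

(iii) *The cell lies in $[0,\rho]^2$.* Write $z=(\rho,z')$. By (4),

$$\Gamma(x,u)=G(x\mid u,\gamma\rho,z')+(1-\gamma)\rho\,G(x\mid u,z').$$

This satisfies (5) by (K2).

*Property (K3).* If $y$ is empty, then $\Delta_V(x)=\Delta(\gamma x)$. Otherwise write $y=(\rho,z)$ with $\rho=\max y$. Substituting the optimal choices into $V(x,y)-V(\gamma x,y)-(1-\gamma)xV(y)$ gives

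$$
\Delta_V(x\mid y)=
\begin{cases}
\Delta(x\mid\gamma\rho,z)+(1-\gamma)\rho\,\Delta(x\mid z), & x\le\rho,\\
\Delta(\rho\mid\gamma x,z)+(1-\gamma)x\,\Delta(\rho\mid z), & \gamma x\le\rho\le x,\\
\Delta(\gamma x\mid\rho,z)+(1-\gamma)x\,\Delta(\rho\mid z), & \rho\le\gamma x.
\end{cases}
$$

Each expression is nondecreasing in $x$, by (K2), (K3), and $\Delta\ge0$. The three ranges are closed intervals covering $[0,\infty)$, so $\Delta_V$ is nondecreasing.

*Property (K4).* Let $r_i\ge r_j$ with $i\ne j$, and choose a patient $k\ne j$ with the largest odds. Patient $k$ still has the largest odds after either result of a biopsy of $j$. Thus $B_jV=B_jB_kF$ at $r$. If $k=i$, then

$$B_jV=B_iB_jF\ge B_iV.$$

If $k\ne i$, then a biopsy of $k$ leaves $r_i$ and $r_j$ unchanged, and (K4) for $F$ gives

$$B_jV=B_kB_jF\ge B_kB_iF=B_iB_kF\ge B_iV. \qquad\square$$

**Lemma 3.** *If $F\in\mathcal K$, then $PF\in\mathcal K$.*

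*Proof.* For $y$ of length $n$, with $\varphi$ applied coordinatewise,

$$G_{PF}(x\mid y)=(1-p)^{n+1}G(\varphi(x)\mid\varphi(y))+p(1-p)^nF(\varphi(y)).$$

The last term does not depend on $x$, and $\varphi$ is increasing and affine. This gives (K1) and (K2).

Next, $\varphi(\gamma x)=\gamma\varphi(x)+d$, where $d=(1-\gamma)p/(1-p)\ge0$. Define

$$R(s\mid y)=G(\gamma s+d\mid y)-G(\gamma s\mid y).$$

This is the loss from biopsying just before progression rather than just after it:

$$\Delta_{PF}(x\mid y)=(1-p)^{n+1}\big[\Delta(\varphi(x)\mid\varphi(y))-R(\varphi(x)\mid\varphi(y))\big]. \tag{6}$$

By (K1), $R$ is nonincreasing in $s$, so (6) gives (K3). For $s\ge s'$, properties (K1) and (K2) give, in turn,

$$R(s\mid s',z)\le R(s'\mid s',z)\le R(s'\mid s,z).$$

The higher-risk patient therefore has both the larger $\Delta$ and the smaller $R$ in (6). This proves (K4). □

**Lemma 4.** *If $F\in\mathcal K$ and the biomarker is log-concave, then $OF\in\mathcal K$.*

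*Proof.* The case $L\equiv1$ is trivial. Write $\tilde y$ for $y$ with its coordinates multiplied by independent copies of $L$. Since $\mathbb EL=1$,

$$G_{OF}(x\mid y)=\mathbb E\,G(xL\mid\tilde y),\qquad \Delta_{OF}(x\mid y)=\mathbb E\,\Delta(xL\mid\tilde y).$$

This gives (K1)–(K3).

For (K4), fix $z$ and put $H(x,u)=\mathbb E[\Delta(x\mid u,\tilde z)-\Delta(u\mid x,\tilde z)]$. This function is antisymmetric, and it is nonnegative for $x\ge u$. We need $\mathbb E\,H(xL,uL')\ge0$ for $x\ge u$, where $L'$ is an independent copy of $L$. This is immediate if $u=0$.

Otherwise let $\alpha=\log x\ge\beta=\log u$, and let $f$ be the density of $\log L$. By antisymmetry,

$$\mathbb E\,H(xL,uL')=\iint_{v>w}H(e^v,e^w)\big[f(v-\alpha)f(w-\beta)-f(w-\alpha)f(v-\beta)\big]\,dv\,dw .$$

The points $v-\alpha$ and $w-\beta$ lie between $w-\alpha$ and $v-\beta$, and the two pairs have the same sum. By log-concavity, the bracket is nonnegative. □

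## 5. Structural Properties

### 5.1. Optimality of Highest Risk First

**Theorem 1.** *Suppose that biopsies are sequential and the biomarkers are log-concave. Then HRF minimizes every objective of the form (1) over all policies.*

*Proof.* We have $V_{T+1}=0\in\mathcal K$. Suppose that $V_{t+1}\in\mathcal K$. Lemmas 1, 3 and 4 give $W_t\in\mathcal K$. If $m_t=1$, Lemma 2 shows that HRF attains the minimum in (2) and that this minimum belongs to $\mathcal K$. If $m_t=0$, the minimum is $W_t$ itself. In both cases Lemma 1 gives $V_t\in\mathcal K$, which completes the induction. □

Let $D_t$ be the number of cancers detected by the end of epoch $t$.

**Corollary 1.** *Under the conditions of Theorem 1:*

(a) *HRF minimizes the expected total delay in detection, with or without discounting.*

(b) *For every $t$ and $k$, HRF minimizes $\mathbb P(h_t\ge k)$ and maximizes $\mathbb P(D_t\ge k)$.*

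(c) *Among policies that use every slot for which a patient is available, HRF minimizes every nonnegative weighted sum of expected delay and expected number of biopsies.*

*Proof.* For (a), take $c_t$ to be a nonnegative multiple of $h$. For (b), let $N_t$ be the number admitted by epoch $t$. Use the single cost $\mathbf 1\{h_t\ge k\}$ or $\mathbf 1\{\ell_t+h_t>N_t-k\}$. For (c), such a policy performs a fixed number of biopsies in epoch 1. In epoch $t+1$ it performs $\min\{m_{t+1},\ell_t+h_t+N_{t+1}-N_t\}$ biopsies, which is a cost of the form (1). □

The competing policies include all calendar-based guidelines that fit the available slots. The next theorem compares all dates jointly.

**Theorem 2.** *Under the conditions of Theorem 1, for every policy $\pi$ there is a coupling of the two detection processes such that, almost surely,*

$$D_t^{HRF}\ge D_t^{\pi}\qquad\text{for all }t=1,\dots,T.$$

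The proofs of Theorems 2–4 are in the Appendix.

### 5.2. General Biomarkers

An informative biomarker with finitely many results, such as the three PSA ranges of Li et al. (2023), is not log-concave. The following two theorems apply to such markers.

**Theorem 3.** *Suppose that $\gamma=0$. For arbitrary capacities $m_t$ and arbitrary biomarkers satisfying Assumption 3, HRF minimizes every objective of the form (1). In particular, the conclusions of Corollary 1 hold.*

For the next theorem, remove the hard limit $m_t$ and allow any finite number of successive biopsies within an epoch, including repeats. A *cutoff policy* with cutoffs $\theta_1,\dots,\theta_T\in(0,\infty)$ keeps biopsying the highest-risk patient in epoch $t$ until all remaining odds are at most $\theta_t$.

**Theorem 4.** *Let $\gamma\in[0,1)$, let the biomarkers satisfy Assumption 3, and let $w_t\ge0$. Suppose that a cutoff policy performs an expected number $\mu_t$ of biopsies in epoch $t$. Then it minimizes $\mathbb E\sum_tw_th_t$ among all policies whose expected number of biopsies is at most $\mu_t$ in every epoch $t$.*

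## 6. Results Without the Two Conditions

Both counterexamples have three patients with $b_1>b_2>b_3$, three epochs, and no progression. Regard HRF as a fixed map from histories to actions, and let $\pi'$ be the same map with the labels 1 and 2 interchanged. Let $Q(s_1,s_2)$ be the expected value of $D_3$ under HRF, given the states of patients 1 and 2. Then

$$\mathbb E D_3^{HRF}-\mathbb E D_3^{\pi'}=(b_1-b_2)\big[Q(HR,LR)-Q(LR,HR)\big]. \tag{7}$$

If (7) is negative, HRF does not minimize $\mathbb Eh_3$. If enough epochs without slots are appended, it does not minimize the expected total delay either.

### 6.1. Biomarkers That Are Not Log-Concave

**Proposition 1.** *With sequential biopsies and $\gamma=1/2$, there are biomarkers satisfying Assumption 3 for which HRF is not optimal.*

*Proof.* Take $m_1=m_2=m_3=1$ and initial odds $\varepsilon(1+\varepsilon)^2$, $\varepsilon(1+\varepsilon)$, and $\varepsilon$. The biomarkers are as follows.

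- In epoch 1, the result is high or low. It is high with probability $1/2$ in state LR and $3/5$ in state HR.
- In epoch 2, an LR patient is declared clear with probability $\eta=1/10$. Otherwise he receives a score $\xi$ uniform on $[-1,1]$. An HR patient always receives a score, with density $(1+\xi/10)/2$.

An HR score exceeds an independent LR score with probability $\alpha=31/60$.

We compute the limit as $\varepsilon\to0$, in which patient 3 is LR. HRF first biopsies patient 1. It next biopsies patient 2, unless patient 2 is low and patient 3 is high, in which case it biopsies patient 3.

The last slot goes to the patient not yet biopsied unless he is clear, because $(0.8)(0.9)>(0.5)(1.2)(1.1)$. Between two previously biopsied patients who are not clear, high outranks low, because $(1.2)(0.9)>(0.8)(1.1)$. If their first results agree, the larger score ranks higher.

In each of the two cases in (7), the HR patient is biopsied at least once. Hence $Q\to\frac12+\frac14\sigma$, where $\sigma$ is the probability that he receives a second biopsy given that his first is negative.

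Suppose that patient 1 is the HR patient. The patient biopsied second is high with probability $3/4$, so

$$\sigma_1=\eta^2+\eta(1-\eta)\Big[\tfrac35\big(\tfrac14+\tfrac34\alpha\big)+\tfrac25\cdot\tfrac14\alpha\Big].$$

Suppose that patient 2 is the HR patient. He is biopsied second if he is high (probability $3/5$), or if he and patient 3 are both low (probability $1/5$). Hence

$$\sigma_2=\tfrac45\eta^2+\eta(1-\eta)\Big[\tfrac35\big(\tfrac12+\tfrac12\alpha\big)+\tfrac15\cdot\tfrac12\alpha\Big].$$

It follows that

$$\sigma_1-\sigma_2=\tfrac15\eta^2-\tfrac3{20}\eta(1-\eta)(1-\alpha)=-0.004525.$$

Thus (7) is negative for all sufficiently small $\varepsilon>0$. □

### 6.2. Simultaneous Biopsies

**Proposition 2.** *For every $\gamma\in(0,1)$, HRF can fail to be optimal when several biopsies are assigned together, even without biomarkers.*

*Proof.* Take $(m_1,m_2,m_3)=(1,3,1)$ and $r_1>r_2>r_3>\gamma r_1$. HRF biopsies patient 1, then every remaining patient, and finally the first remaining patient in the order $2,3,1$.

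In case $(HR,LR)$, the last slot always goes to patient 2, so

$$Q(HR,LR)=1-\gamma^2+b_3(1-\gamma).$$

In case $(LR,HR)$, patient 2 is detected with probability $1-\gamma^2$. With probability $1-\gamma$ he leaves in epoch 2, which frees the last slot for patient 3. Hence

$$Q(LR,HR)=Q(HR,LR)+b_3\gamma(1-\gamma)^2,$$

and (7) is negative. □

## 7. Conclusions

We extended the two-state model of AS to a cohort that shares biopsy capacity. With sequential biopsies and log-concave biomarkers, ranking patients by posterior risk is exactly optimal and dominates every other policy along the whole detection path. The policy requires only Bayesian updating and sorting. Without either condition, it can be strictly better to biopsy a lower-risk patient first, unless biopsies are perfect.

The analysis has limitations. Patients share their progression and test parameters and have their biomarkers measured in the same epochs. The model has no deaths, withdrawals, or minimum interval between biopsies. Capacity is prescribed, so we do not determine when a slot should be left unused to spare a patient the burden of a biopsy. Finally, under a hard capacity limit with imperfect biopsies, we have not bounded the loss of HRF for biomarkers that are not log-concave.

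## Appendix

### Proof of Theorem 2

We use the following case of Strassen's (1965) theorem. Let $X$ and $Y$ take finitely many values in $\mathbb N^T$. If $\mathbb E\Psi(X)\le\mathbb E\Psi(Y)$ for all bounded, coordinatewise nondecreasing $\Psi$, then $X$ and $Y$ can be coupled so that $X\le Y$.

Put $n_t=\ell_t+h_t=N_t-D_t$. It suffices to show that HRF minimizes $\mathbb E\Psi(n_1,\dots,n_T)$ for every such $\Psi$.

Add the observed record $\omega=(n_1,\dots,n_{t-1})$ to the state, and let $V_t^\omega$ be the scaled optimal value. We show by backward induction that, for every $\omega\in\mathbb N^{t-1}$, the function $V_t^\omega$ belongs to $\mathcal K$ and is attained by HRF. The terminal function $\Psi(\omega)\prod_i(1+r_i)$ belongs to $\mathcal K$ by Lemma 1, applied to a constant cost.

For the induction step, put $X^n=O_tP_tV_{t+1}^{(\omega,n)}$. Each $X^n$ belongs to $\mathcal K$ by Lemmas 3 and 4. The value after the biopsy in epoch $t$ is $W(r)=X^n(r)$, where $n$ is the length of $r$. For $y$ of length $n$,

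$$G_W(x\mid y)=G_{X^{n+1}}(x\mid y)+xJ(y),\qquad J=X^{n+1}-X^n\ge0. \tag{8}$$

We claim that $J(u,z)$ is nondecreasing in $u$ and that $J(u,z)/u$ is nonincreasing.

Fix $u_0>0$, and freeze the HRF policy started from $(u_0,z)$ as a map from histories to actions. For $k\in\{n,n+1\}$, its scaled cost at $(u,z)$ with record $(\omega,k)$ is an affine function $\alpha_k+u\beta_k$. Up to a common positive factor, $\alpha_k$ and $\beta_k$ are its expected costs given that the first patient is LR and HR, respectively. Since $\Psi$ is nondecreasing, $\alpha_{n+1}\ge\alpha_n$ and $\beta_{n+1}\ge\beta_n$.

This affine function is at least $X^k(u,z)$, with equality at $u_0$ by the induction hypothesis. Hence, at every $u_0$ where both $X^n(\cdot,z)$ and $X^{n+1}(\cdot,z)$ are differentiable,

$$\partial_uJ=\beta_{n+1}-\beta_n\ge0,\qquad J-u_0\,\partial_uJ=\alpha_{n+1}-\alpha_n\ge0.$$

Both functions are concave, and so locally Lipschitz on $(0,\infty)$. They are also continuous at zero. The claim follows.

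By the claim, $xJ(u,z)\ge uJ(x,z)$ for $x\ge u$. This inequality, the monotonicity of $J$, and (8) show that $W$ satisfies (K1)–(K4). Lemmas 1 and 2 complete the induction. □

### Proof of Theorem 3

Let $\mathcal K_0$ be the set of regular functions that satisfy (K1) and

$$\frac{F(x',u,z)-F(x,u,z)}{x'-x}\ \ge\ \frac{(s'-u)F(s,z)-(s-u)F(s',z)}{s'-s} \tag{9}$$

for all $x<x'$, all $0\le u\le s<s'$, and all $z$. The right side is the secant of $F(\cdot,z)$ through $s$ and $s'$, evaluated at $u$. Since $\gamma=0$, taking $u=0$ and $(x,x')=(s,s')$ gives (K4). We show that $\mathcal K_0$, which is closed under addition, is preserved by (2).

*Costs, admissions, and progression.* For $C_t$, the right side of (9) equals $C_t(u,z)$, so (9) follows from (K1). The earlier proofs that $A_\rho$, $P$, and $O$ preserve (K1) used no other property of $F$ or of the biomarker. Admissions clearly preserve (9). For $PF$, the two sides of (9) are the corresponding sides for $F$ at the $\varphi$-transformed points, multiplied by the same power of $1-p$.

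*Biomarkers.* Apply (9) at $xL$, $x'L$, $uL'$, $sL'$, $s'L'$, and $\tilde z$, and multiply by $L$. This gives

$$\frac{F(x'L,uL',\tilde z)-F(xL,uL',\tilde z)}{x'-x}\ge L\,\frac{(s'-u)F(sL',\tilde z)-(s-u)F(s'L',\tilde z)}{s'-s}.$$

The inequality also holds trivially if $L=0$, and by (K1) if $L'=0$. Taking expectations proves (9) for $OF$.

*Biopsies.* Put $S_mF=\min_{|I|\le m}B_IF$. By (K1), enlarging $I$ does not increase $B_IF$. By (K4) and commutativity, neither does replacing a member of $I$ by a higher-risk nonmember. Hence HRF attains the minimum.

Let $m\ge1$ and $V=S_mF$. As a minimum of concave functions, $V(x,y)$ is concave in $x$. For $x\ge\max y$, it is affine with slope $S_{m-1}F(y)\ge V(y)$. This proves (K1) for $V$. It also shows that the left side of (9) for $V$ is at least $S_{m-1}F(u,z)$.

Let $I$ consist of the $m-1$ highest-risk patients in $z$, or all of them if there are fewer. Define $\Lambda(s)=(B_{I\cup\{1\}}F)(s,z)$, where patient 1 has odds $s$. Since $\gamma=0$, $\Lambda$ is affine. The concave function $V(\cdot,z)$ is at most $\Lambda$ and equals it for large $s$. Its secants therefore have slope at least that of $\Lambda$, so the right side of (9) for $V$ is at most $\Lambda(u)$.

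Finally, $I\cup\{1\}$ contains an optimal choice for $S_{m-1}F(u,z)$. Thus $\Lambda(u)\le S_{m-1}F(u,z)$, which proves (9) for $V$. Backward induction in (2) completes the proof. □

### Proof of Theorem 4

We construct biopsy prices $\lambda_t\ge0$ under which the given cutoffs are optimal for a single patient. For a scaled single-patient function $F$, with value zero after the patient leaves, put

$$g_F(x)=\frac{F(x)-F(\gamma x)}{1+x}.$$

Call a regular $F$ *admissible* if it is concave and nondecreasing and $g_F$ is nondecreasing. The function $w_tx$ is admissible, and sums of admissible functions are admissible.

The operators $P$ and $O$ preserve concavity and monotonicity. By (6), with $s=\varphi(x)$,

$$g_{PF}(x)=g_F(s)-\frac{R(s)}{1+s}.$$

This is nondecreasing because $R$ is nonnegative and nonincreasing. With $b=x/(1+x)$,

$$g_{OF}(x)=(1-b)\,\mathbb E[g_F(xL)]+b\,\mathbb E[L\,g_F(xL)].$$

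Both expectations are nondecreasing in $x$. The second is at least the first, because $\mathbb EL=1$ and $g_F(xL)$ is nondecreasing in $L$. Hence $P$ and $O$ preserve admissibility.

Set $U_{T+1}=0$. Given an admissible $U_{t+1}$, define

$$W_t(x)=w_tx+(O_tP_tU_{t+1})(x),\qquad \lambda_t=g_{W_t}(\theta_t)\ge0.$$

With price $\lambda_t$ per biopsy, the optimality equation is

$$U_t(x)=\min_{k\ge0}\Big\{\lambda_t\sum_{j<k}(1+\gamma^jx)+W_t(\gamma^kx)\Big\},$$

where $k$ is the number of biopsies performed if all are negative. Increasing $k$ by one changes the expression by

$$(1+\gamma^kx)\big[\lambda_t-g_{W_t}(\gamma^kx)\big].$$

This is nonpositive while $\gamma^kx>\theta_t$ and nonnegative afterwards, so the cutoff rule attains the minimum.

As a minimum of concave nondecreasing functions, $U_t$ is concave and nondecreasing. Moreover, $g_{U_t}$ equals $g_{W_t}$ on $[0,\theta_t]$ and equals $\lambda_t$ above $\theta_t$. Thus $U_t$ is admissible, and the construction continues to $t=1$.

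Patients are independent, so observations on other patients act only as external randomization in each single-patient problem. The cutoff policy therefore minimizes

$$\mathbb E\sum_tw_th_t+\sum_{t:\lambda_t>0}\lambda_t\,\mathbb E[\text{number of biopsies in epoch }t]$$

over all cohort policies, and the minimum is finite. For a policy that respects the bounds $\mu_t$, the second sum is no larger than under the cutoff policy. Its first sum is therefore no smaller. □
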